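# THE DETERMINANT NORMALIZATION OF SHAPE UNDER ARBITRARY RADIAL DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shape matrix is a scatter matrix divided by a scale functional. For differentiable scale functionals and elliptical densities with finite Fisher information, Paindaveine (2008) proved that only the determinant-based functional makes scale and shape orthogonal and the semiparametric model adaptive. We determine what becomes of this characterization when both hypotheses are removed. Orthogonality is then expressed through Hellinger angles, and adaptivity through the asymptotic equality of parametric and semiparametric power envelopes. Take any radial density and any scale functional (a continuous one, in the case of orthogonality). Each property holds if and only if the functional is determinant-based and doubling a small change of log-scale asymptotically quadruples the squared Hellinger distance. An unknown center requires no further condition. When the Hellinger condition fails, as it does for uniform distributions on ellipsoids, no normalization is adaptive. Among differentiable scale functionals, the determinant nevertheless maximizes, for every radial density, the local Hellinger efficiency under the least favorable orientation of the alternative, the center being specified. It is the only maximizer unless an averaged Hellinger modulus is slowly varying, in which case all these efficiencies tend to one half.

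*Key words and phrases:* Elliptical densities; Shape matrix; Nonregular models; Hellinger distance; Power envelope; Adaptivity

## 1 Introduction.

Principal directions, canonical correlations and the hypothesis of sphericity are unchanged when a scatter matrix is multiplied by a positive constant. For such problems one works with a normalized matrix. Let $\mathcal S_k$, $k\ge2$, be the cone of symmetric positive definite $k\times k$ matrices. By a *scale functional* we mean any function $S:\mathcal S_k\to(0,\infty)$ with $S(I)=1$ and $S(\lambda\Sigma)=\lambda S(\Sigma)$ for $\lambda>0$. The associated *shape matrix* is $\Sigma/S(\Sigma)$. Three functionals are in common use:

- (i) $S(\Sigma)=\Sigma_{11}$ (Hallin and Paindaveine (2006a)),
- (ii) $S(\Sigma)=(\operatorname{tr}\Sigma)/k$ (Tyler (1987)), and
- (iii) $S_d(\Sigma):=|\Sigma|^{1/k}$ (Tatsuoka and Tyler (2000)).

They can be compared within the elliptical model. Let $\mathcal F$ be the set of all *radial densities*, that is, measurable $f\ge0$ with $\int_{\mathbb R^k}f(\|x\|)\,dx=1$. Write $P_{\theta,\Sigma,f}$ for the distribution with density
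$$x\mapsto|\Sigma|^{-1/2}f\big(\|\Sigma^{-1/2}(x-\theta)\|\big).\tag{1}$$

Bickel (1982) showed that, once the scale is unknown, ignorance of the radial density causes no additional loss of information on shape. Paindaveine (2008, Theorem 3.1) proved that the Fisher information for scale and shape is block-diagonal exactly when $S=S_d$. Hence $S_d$ is the only normalization under which center, scale and radial density can all be left unspecified at no cost. Hallin and Paindaveine (2006b) studied the loss under other normalizations. Fortunati et al. (2025) recovered these results by explicit projections, and extended them to parametrized scatter matrices and complex observations.

All this work rests on square-integrable scores. In particular, Paindaveine's theorem assumes that $S$ is differentiable, and that $f$ is absolutely continuous with finite Fisher information for location and for scale. It says nothing about uniform distributions on ellipsoids, truncated normal distributions, or densities with a strong pole at the center.

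We treat every $f\in\mathcal F$. Let $\omega(t)$ be the squared Hellinger distance between (1) and its dilation by $e^t$ about $\theta$. With the definitions of Sections 2 and 3, we prove the following.

- (a) The parametric and semiparametric power envelopes for shape agree asymptotically if and only if $S=S_d$ and $\omega(2t)/\omega(t)\to4$ as $t\to0$. Nothing is assumed of $S$, not even measurability. For continuous $S$, the same two conditions characterize the orthogonality of scale and shape.
- (b) Whatever $f$ is, $S_d$ maximizes a worst-orientation local Hellinger efficiency among differentiable scale functionals. We identify exactly the densities for which it is the only maximizer.

Thus adaptivity has a sharp boundary, and the determinant remains distinguished well beyond it.

The closest antecedents on the nonregular side concern univariate translation models. There, it is classical that Gaussian limits can survive a mild divergence of the Fisher information, while stronger singularities produce other limits. See Woodroofe (1972), Ibragimov and Has'minskii (1981) and, for rank tests, Janssen and Mason (1990). The term "almost regular" used below is borrowed from that literature. Defining adaptivity by comparing bounds with and without a nuisance parameter goes back to Stein (1956).

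Section 2 formulates orthogonality and adaptivity without Fisher information, and computes the envelopes in the almost regular case. Section 3 states and discusses the two main theorems. Section 4 contains the proofs.

## 2 Notation, radial regularity, and power envelopes.

Let $h(P,Q):=\|\sqrt{dP}-\sqrt{dQ}\|$ be the Hellinger distance, and $\langle\cdot,\cdot\rangle$ the corresponding $L^2$ inner product. Matrices carry the Frobenius norm. Primes denote transposes, and dots denote derivatives. For $f\in\mathcal F$, put
$$\omega(t):=h^2(P_{\theta,e^{2t}\Sigma,f},P_{\theta,\Sigma,f}),\qquad W(t):=\int_0^\infty\omega(tx)e^{-x}\,dx.\tag{2}$$
These functions are even and do not depend on $(\theta,\Sigma)$. We shall see that $1<W(2t)/W(t)<4$ for $t>0$. The two extremes play a special role.

**Definition 2.1** The radial density $f$ is *almost regular* if $W(2t)/W(t)\to4$ as $t\to0$. It is *totally rough* if $W(2t)/W(t)\to1$.

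Almost regularity is equivalent to $\omega(2t)/\omega(t)\to4$ (Lemma 4.1). If $q^2$ denotes the density of $\log\|X\|$ under $P_{0,I,f}$, with $q\ge0$, then $\omega(t)=\|q(\cdot+t)-q\|^2$. The following examples are read off from this formula.

- Finite Fisher information for scale means that $q$ is absolutely continuous with $\dot q\in L^2$. Then $\omega(t)\sim\|\dot q\|^2t^2$, and $f$ is almost regular. The information for location may still be infinite, as it is for $f(r)\propto r^{1-k}e^{-r}$.
- For the Pearson type II densities $f(r)\propto(1-r^2)^\nu I_{[r<1]}$, $\omega(t)$ is asymptotic to a positive multiple of $|t|^{1+\nu}$ if $-1<\nu<1$, of $t^2\log(1/|t|)$ if $\nu=1$, and of $t^2$ if $\nu>1$. They are almost regular iff $\nu\ge1$, and never totally rough.
- If $q^2(y)=2/(y\log^2y)$ on $(0,e^{-2})$, then $\omega(t)\sim4/\log(1/|t|)$, and $f$ is totally rough.

An *$S$-perturbation* of $\Sigma$ is a sequence $\Sigma_n\ne\Sigma$ such that $S(\Sigma_n)=S(\Sigma)$ and $\lambda_n\Sigma_n\to\Sigma$ for some $\lambda_n>0$. For continuous $S$, the last requirement simply says that $\Sigma_n\to\Sigma$.

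We call $S$ *orthogonal at $f$* if, for all $(\theta,\Sigma)$, all $S$-perturbations $(\Sigma_n)$ and all $\lambda_n\to1$, the increments
$$A_n:=\sqrt{dP_{\theta,\lambda_n\Sigma,f}}-\sqrt{dP_{\theta,\Sigma,f}},\qquad \tilde A_n:=\sqrt{dP_{\theta,\Sigma_n,f}}-\sqrt{dP_{\theta,\Sigma,f}}$$
satisfy
$$\langle A_n,\tilde A_n\rangle=o(\|A_n\|\,\|\tilde A_n\|).\tag{3}$$
Under the assumptions of Paindaveine (2008), the model is differentiable in quadratic mean, and (3) says that the scale–shape block of the information matrix vanishes.

For a family $\mathcal H$ of distributions and an alternative $P$, the *power envelope* based on $n$ independent observations is
$$\beta_n(\alpha;\mathcal H,P):=\sup\Big\{E_{P^n}\varphi:\ 0\le\varphi\le1,\ \sup_{Q\in\mathcal H}E_{Q^n}\varphi\le\alpha\Big\}.$$
The hypothesis that the shape is that of $\Sigma$ has four nested versions, according to what is known:
$$\mathcal H_0:=\{P_{\theta,\Sigma,f}\},\qquad\mathcal H_1:=\{P_{\theta,\lambda\Sigma,f}:\lambda>0\},$$
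$$\mathcal H_2:=\{P_{\theta,\Sigma,g}:g\in\mathcal F\},\qquad\mathcal H_3:=\{P_{\vartheta,\Sigma,g}:\vartheta\in\mathbb R^k,\ g\in\mathcal F\}.$$
Consider the property that, for all $(\theta,\Sigma)$, all $S$-perturbations and all $\alpha\in(0,1)$,
$$\beta_n(\alpha;\mathcal H_0,P_{\theta,\Sigma_n,f})-\beta_n(\alpha;\mathcal H_j,P_{\theta,\Sigma_n,f})\to0.\tag{4}$$
We say that $S$ is *scale-adaptive*, *radially adaptive* or *fully adaptive* at $f$ if it holds for $j=1$, $2$ or $3$, respectively.

This is an equality of efficiency bounds. The test attaining the bound must have level $\alpha$ over all of $\mathcal H_j$ at each sample size, but it may depend on the alternative. We do not claim that one procedure is efficient at all almost regular densities simultaneously.

Let $\Phi$ be the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$.

**Theorem 2.1** *Let $f$ be almost regular. Assume that $\Sigma_n\to\Sigma$, that $|\Sigma_n|=|\Sigma|$, and that*
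$$2\sqrt n\,h(P_{\theta,\Sigma_n,f},P_{\theta,\Sigma,f})\to v\in(0,\infty).$$
*Then $\beta_n(\alpha;\mathcal H_j,P_{\theta,\Sigma_n,f})\to\Phi(v-z_\alpha)$ for $j=0,1,2,3$ and all $\alpha\in(0,1)$. The same holds when $n$ is restricted to a subsequence.*

The delicate case is $j=3$, because almost regularity does not control the behavior of the model under translations.

## 3 When the determinant is canonical.

Our first main result lists all pairs $(S,f)$ for which shape can be separated from the nuisance parameters.

**Theorem 3.1** *Let $S$ be any scale functional and $f$ any radial density. The following are equivalent:*

- *(a) $S$ is continuous and orthogonal at $f$;*
- *(b) $S$ is radially adaptive at $f$;*
- *(c) $S$ is fully adaptive at $f$;*
- *(d) $S=S_d$ and $f$ is almost regular.*

*If $f$ is almost regular, they are also equivalent to the scale-adaptivity of $S$ at $f$.*

For differentiable $S$ and finite Fisher information, (a)$\Leftrightarrow$(d) is Theorem 3.1 of Paindaveine (2008). The present statement shows that almost regularity is the weakest condition on $f$ under which that conclusion holds. In the Pearson type II family, for instance, an orthogonal continuous normalization, or a fully adaptive one, exists iff $\nu\ge1$. The equivalence of (b) and (c) shows that an unknown center never destroys adaptivity.

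When $f$ is not almost regular, every normalization entails a loss, and we ask which one loses least. Let $\mathcal T$ be the space of symmetric traceless matrices, and write $\Sigma(H):=\Sigma^{1/2}e^{-2H}\Sigma^{1/2}$. For $0\ne H\in\mathcal T$ and $O\in SO(k)$, let $\Sigma_O$ be the positive multiple of $\Sigma(OHO')$ with $S(\Sigma_O)=S(\Sigma)$. The shapes so obtained differ only in their orientation relative to $\Sigma$. Define
$$e_{S,f}(\Sigma,H):=\inf_{O\in SO(k)}\ \frac{\inf_{g\in\mathcal F}h^2(P_{\theta,\Sigma_O,f},P_{\theta,\Sigma,g})}{h^2(P_{\theta,\Sigma_O,f},P_{\theta,\Sigma,f})}\ \in[0,1].\tag{5}$$
The ratio is the fraction of the squared distance to the null hypothesis that remains when scale and radial density become unknown. It plays the role of the ratio of efficient to parametric information.

**Theorem 3.2** *Let $f$ be any radial density and $S$ a differentiable scale functional. Let $H\to0$ in $\mathcal T\setminus\{0\}$.*

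*(i) For every $\Sigma$,*
$$\limsup\,[e_{S,f}(\Sigma,H)-e_{S_d,f}(\Sigma,H)]\le0.$$

*(ii) If $f$ is not totally rough, then*
$$\liminf\,[e_{S,f}(\Sigma,H)-e_{S_d,f}(\Sigma,H)]<0$$
*at every $\Sigma$ where the gradient of $S/S_d$ is nonzero. Such a $\Sigma$ exists whenever $S\ne S_d$.*

*(iii) If $f$ is totally rough, then $e_{S,f}(\Sigma,H)\to1/2$ for every $\Sigma$.*

In this sense $S_d$ is always optimal among differentiable scale functionals, and it is uniquely so iff $f$ is not totally rough.

The optimal efficiency can often be computed. Let $U$ be uniform on the unit sphere, let $T:=U'BU$ with $0\ne B\in\mathcal T$, and let $\tilde T$ be an independent copy of $T$. If $\omega(t)\sim C|t|^p$ with $C>0$ and $0<p<2$, Lemma 4.2 and (12) below give
$$\lim_{\varepsilon\to0}e_{S_d,f}(\Sigma,\varepsilon B)=\frac{E|T-\tilde T|^p}{2E|T|^p}.\tag{6}$$
For $k=2$, $T$ is a multiple of the cosine of a uniform angle. For the uniform distribution on the interior of an ellipse, $p=1$ and (6) equals $2/\pi$.

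## 4 Proofs.

We first reduce the problem to Fourier analysis of the log-radius. We then prove Theorems 2.1, 3.1 and 3.2, in that order. The letter $C$ denotes positive constants, and $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$.

Fix $(\theta,\Sigma)$ and apply $x\mapsto\Sigma^{-1/2}(x-\theta)$ to the observations. For $H\in\mathcal T$ and $t\in\mathbb R$, the law $P_{\theta,e^{-2t}\Sigma(H),f}$ becomes $P_{H,t}:=P_{0,e^{-2H-2tI},f}$. The family $\mathcal H_3$ becomes the set of all absolutely continuous spherical laws with arbitrary center. Put
$$c(H):=\tfrac12\log\big[S(\Sigma(H))/S(\Sigma)\big].$$
Then $S$-perturbations correspond to the sequences $P_{H_n,c(H_n)}$ with $0\ne H_n\to0$. Moreover, $2c(H)$ is the increment of $\log(S/S_d)$ between $\Sigma$ and $e^{-2t}\Sigma(H)$, whatever $t$ is. A function with zero derivative throughout $\mathcal S_k$ is constant, so
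$$S=S_d\quad\text{iff}\quad c(H)=o(\|H\|)\text{ at every }\Sigma.\tag{7}$$

Write $x=e^yu$ with $\|u\|=1$. As dominating measure, take $dy$ times the uniform probability on the sphere. The root density of $P_{H,t}$ is
$$q_{H,t}(y,u)=a_H(u)\,q(y+b_H(u)+t),\qquad b_H(u):=\tfrac12\log(u'e^{2H}u),\quad a_H:=e^{-kb_H/2}.\tag{8}$$
In particular, $Ea_H^2(U)=1$.

Let $\hat q$ be the unitary Fourier transform of $q$, and let $\mu(d\xi):=|\hat q(\xi)|^2d\xi$, a symmetric probability measure. With $w(z):=2z^2/(1+z^2)\asymp\min(1,z^2)$, Plancherel's identity gives
$$\omega(t)=2\int(1-\cos t\xi)\,\mu(d\xi),\qquad W(t)=\int w(t\xi)\,\mu(d\xi).\tag{9}$$
Thus $W$ increases on $(0,\infty)$ and $W(0+)=0$. Also, for $t,\lambda>0$,
$$W(\lambda t)\le\max(1,\lambda^2)W(t),\qquad\omega(t)\le4W(t),\qquad t^2=O(W(t))\ \text{ as }t\to0.\tag{10}$$
For $t>0$, define a probability measure $m_t$ on $\mathbb R\setminus\{0\}$ by
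$$\int G(t\xi)\,\mu(d\xi)=W(t)\int\frac{G(z)}{w(z)}\,m_t(dz)\qquad(G\ge0).\tag{11}$$

**Lemma 4.1** *Let $t\downarrow0$. (i) Each of the following is equivalent to almost regularity:*

- *$m_t(|z|>A)\to0$ for all $A>0$;*
- *$\mu(|\xi|>1/t)=o(W(t))$;*
- *$\omega(2t)/\omega(t)\to4$.*

*They imply $\omega(t)\sim W(t)/2$. (ii) The density $f$ is totally rough iff $m_t(|z|\le A)\to0$ for all $A>0$. In that case $t^2=o(W(t))$.*

The tail condition in (i) is the classical criterion for $\mu$ to be attracted to the normal law (Feller (1971)).

PROOF OF LEMMA 4.1. By (11),
$$\frac{W(2t)}{W(t)}=\int\frac{4(1+z^2)}{1+4z^2}\,m_t(dz).$$
The integrand decreases strictly from $4$ to $1$ as $|z|$ increases. This proves both characterizations in terms of $m_t$. The equivalence with the tail condition follows from (10) and
$$\mu(|\xi|>1/t)\le W(t)\,m_t(|z|>1),\qquad W(t)\,m_t(|z|>A)\le2\mu(|\xi|>A/t).$$

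The bounded function $2(1-\cos z)/w(z)$ tends to $1/2$ at zero. Hence almost regularity gives $\omega\sim W/2$, and so $\omega(2t)/\omega(t)\to4$. Conversely, the last condition gives $[4\omega(tx)-\omega(2tx)]/W(t)\to0$ for each $x>0$. By (10) this quotient is at most $C\max(1,x^2)$ in absolute value. Integrating against $e^{-x}dx$ yields almost regularity.

Finally, $W(t)/t^2$ increases as $t\downarrow0$. A finite limit would force $W(2t)/W(t)\to4$, so the limit is infinite for totally rough $f$. $\square$

Let $\Pi$ denote averaging over $u$. It is the orthogonal projection onto the functions of $y$ alone. Define
$$D(H,t):=\|q_{H,t}-q\|,\qquad R(H):=\|q_{H,t}-\Pi q_{H,t}\|,\qquad N(H,t):=\|\Pi q_{H,t}-q\|.$$
The second quantity does not depend on $t$. The function $\Pi q_{H,t}/\|\Pi q_{H,t}\|$ is the root density of a member of $\mathcal H_2$. By the Cauchy–Schwarz inequality, this member is the closest to $P_{H,t}$. Therefore
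$$D^2=R^2+N^2,\qquad\min_{Q\in\mathcal H_2}h^2(Q,P_{H,t})=2-2\sqrt{1-R^2(H)}.\tag{12}$$
Put $\phi_H(\xi):=E[a_H(U)e^{i\xi b_H(U)}]$, so that $|\phi_H|\le1$. The Fourier transform of $\Pi q_{H,t}$ is $e^{it\xi}\phi_H(\xi)\hat q(\xi)$, and hence
$$N^2(H,t)=\int|1-e^{it\xi}\phi_H(\xi)|^2\,\mu(d\xi).\tag{13}$$

**Lemma 4.2** *Let $H_n=\varepsilon_nB_n$, where $0<\varepsilon_n\to0$ and $B_n\to B\ne0$ in $\mathcal T$. Let $T=U'BU$ have characteristic function $\chi$, and let $\tilde T$ be an independent copy of $T$.*

*(i) The function $\chi$ vanishes at infinity, $1-|\chi|^2\asymp w$, and $\sup_z|\phi_{H_n}(z/\varepsilon_n)-\chi(z)|\to0$.*

*(ii) If $t_n/\varepsilon_n\to s\in\mathbb R$, then*
$$D^2(H_n,t_n)=\tfrac{k^2}4\varepsilon_n^2ET^2+E\,\omega(\varepsilon_n(T+s))+o(W(\varepsilon_n)),$$
$$R^2(H_n)=\tfrac{k^2}4\varepsilon_n^2ET^2+\tfrac12E\,\omega(\varepsilon_n(T-\tilde T))+o(W(\varepsilon_n)).$$

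*(iii) As $H\to0$ in $\mathcal T\setminus\{0\}$, $R^2(H)\asymp D^2(H,0)\asymp W(\|H\|)$. If $f$ is almost regular, then also $N^2(H,0)=o(W(\|H\|))$.*

PROOF OF LEMMA 4.2. (i) On the sphere, $T_n:=b_{H_n}/\varepsilon_n\to u'Bu$ and $a_n:=a_{H_n}\to1$ in $C^2$. This gives the convergence for bounded $z$.

The critical points of $u'Bu$ are the unit eigenvectors of $B$. They form a closed null set, because $B$ is not a multiple of $I$. Given $\delta>0$, choose a smooth $\varrho$ with values in $[0,1]$ that vanishes near this set and satisfies $E[1-\varrho(U)]\le\delta$. For large $n$, integration by parts on the sphere gives
$$\big|E[\varrho a_ne^{izT_n}]\big|\le\frac1{|z|}\,E\Big|\operatorname{div}\Big(\frac{\varrho a_n\nabla T_n}{\|\nabla T_n\|^2}\Big)\Big|\le\frac{C_\delta}{|z|}.$$
Thus $|\phi_{H_n}(z/\varepsilon_n)|\le2\delta+C_\delta/|z|$, and the same bound holds for $\chi$. The uniform convergence follows, and $\chi$ vanishes at infinity. In particular $T$ is nonlattice, so $|\chi(z)|<1$ for $z\ne0$. Since $1-|\chi(z)|^2\sim z^2\operatorname{Var}T$ at zero, we obtain $1-|\chi|^2\asymp w$.

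(ii) Let tildes denote evaluation at an independent copy of $U$. Expanding the squares in (8) gives
$$D^2(H_n,t_n)=E(a_n-1)^2+E[a_n\,\omega(\varepsilon_nT_n+t_n)],$$
$$R^2(H_n)=\operatorname{Var}a_n+\tfrac12E[a_n\tilde a_n\,\omega(\varepsilon_n(T_n-\tilde T_n))].$$
As $ET=0$, both first terms equal $k^2\varepsilon_n^2ET^2/4+o(\varepsilon_n^2)$. The second term in $D^2$ is $\int G_n(\varepsilon_n\xi)\,\mu(d\xi)$, where
$$G_n(z):=2E\big[a_n\{1-\cos(z(T_n+t_n/\varepsilon_n))\}\big].$$
Put $G(z):=2E[1-\cos(z(T+s))]$. Then $(G_n-G)/w\to0$ uniformly. On bounded sets this holds because $(1-\cos zx)/z^2$ extends continuously to all $(z,x)$. For large $|z|$ it follows from (i) and
$$|G_n(z)-G(z)|\le2|Ea_n-1|+2|\phi_{H_n}(z/\varepsilon_n)|+2|\chi(z)|.$$
Now (9) and (10) give the first expansion. The second follows in the same way, with
$$G_n(z)=E\big[a_n\tilde a_n\{1-\cos(z(T_n-\tilde T_n))\}\big]=(Ea_n)^2-|\phi_{H_n}(z/\varepsilon_n)|^2,\qquad G=1-|\chi|^2.$$

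(iii) By compactness it suffices to consider sequences as above with $\|B_n\|=1$. The orders of $R^2$ and $D^2$ follow from (i), (ii) and (10). Subtracting the two expansions gives
$$N^2(H_n,0)=\int|1-\chi(\varepsilon_n\xi)|^2\mu(d\xi)+o(W(\varepsilon_n)).$$
Since $ET=0$, we have $|1-\chi(z)|^2\le C\min(1,z^4)$. The last claim follows from (11) and Lemma 4.1(i). $\square$

The next identity allows us to handle an unknown center. Write $\nabla_{\!\circ}$ for the gradient on the unit sphere.

**Lemma 4.3** *Let $Y$ be a spherical harmonic of degree $d\ge1$, and put $\lambda:=d(d+k-2)$. Let $\psi$ be smooth, with $|\psi(y)|+|\dot\psi(y)|\le C\min(1,e^y)$. If $Q$ is absolutely continuous and spherically symmetric about $\vartheta$, then, in the coordinates $x=e^yu$,*
$$E_Q[\psi Y]=\vartheta'E_Q\Big[e^{-y}\Big\{\psi Yu+\frac{\dot\psi+(k-2)\psi}{\lambda}\nabla_{\!\circ}Y\Big\}\Big].$$

PROOF OF LEMMA 4.3. Let $F(x):=\psi(y)Y(u)$, $L_{ij}:=x_i\partial_j-x_j\partial_i$ and $F_{ij}:=L_{ij}F$. Each $F_{ij}$ is $\psi$ times a smooth function of $u$. It is therefore Lipschitz, and $(1+\|x\|)\|\nabla F_{ij}(x)\|$ is bounded off the origin.

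We may thus differentiate under the expectation along rotations about $\vartheta$. Since these preserve $Q$,
$$E_Q[L_{ij}F_{ij}]=E_Q[(\vartheta_i\partial_j-\vartheta_j\partial_i)F_{ij}].$$
The operator $\sum_{i<j}L_{ij}^2$ is the spherical Laplacian. Summing over $i<j$ gives
$$-\lambda E_QF=\sum_i\vartheta_i\,E_Q\sum_j\partial_jF_{ij}.$$
The vector with components $\sum_j\partial_jF_{ij}$ equals $x\Delta F-(k-2)\nabla F-\nabla(x'\nabla F)$. In polar coordinates,
$$x\Delta F=e^{-y}(\ddot\psi+(k-2)\dot\psi-\lambda\psi)Yu,$$
$$\nabla F=e^{-y}(\dot\psi Yu+\psi\nabla_{\!\circ}Y),\qquad\nabla(x'\nabla F)=e^{-y}(\ddot\psi Yu+\dot\psi\nabla_{\!\circ}Y).$$
That vector is therefore $-e^{-y}\{\lambda\psi Yu+(\dot\psi+(k-2)\psi)\nabla_{\!\circ}Y\}$, which proves the identity. $\square$

PROOF OF THEOREM 2.1. The alternative is $P_{H_n,0}$, with $H_n=\varepsilon_nB_n$, $\|B_n\|=1$ and $\varepsilon_n\to0$. By Lemma 4.2(iii) and (10), $nW(\varepsilon_n)\asymp1$ and $n\varepsilon_n^2=O(1)$. We often drop the index $n$, and we take $n$ large. The constants below depend neither on $n$ nor on the null distribution $Q$.

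*Step 1: smoothing.* Let $\Lambda(y):=e^y/(1+e^y)^2$ and $\Lambda_\delta:=\delta^{-1}\Lambda(\cdot/\delta)$. Then $|\dot\Lambda|\le\Lambda$ and $|\ddot\Lambda|\le\Lambda$. The characteristic function $\hat\Lambda$ satisfies
$$|1-\hat\Lambda(z)|\le C\min(1,z^2),\qquad|\hat\Lambda(z)|\le\min(1,z^{-2}).$$
By (11) and Lemma 4.1(i), $n\|q*\Lambda_{M\varepsilon}-q\|^2\to0$ for each fixed $M$. Choose $M=M_n\to\infty$ so slowly that this remains true and $\delta:=M\varepsilon\to0$. Put $q_n:=q*\Lambda_\delta/\|q*\Lambda_\delta\|$. This function is smooth and positive, and
$$n\|q_n-q\|^2\to0,\qquad|\dot q_n|\le q_n/\delta,\qquad|\ddot q_n|\le q_n/\delta^2.$$
Plancherel's identity and (10) also give
$$\|\dot q_n\|^2+\delta^2\|\ddot q_n\|^2\le CW(\delta)/\delta^2\le CW(\varepsilon)/\varepsilon^2\le C/(n\varepsilon^2).$$

Let $\bar P_0$ and $\bar P_1$ be obtained from $P_{0,0}$ and $P_{H_n,0}$ by replacing $q$ with $q_n$. Each replacement moves the law by $\|q_n-q\|$ in Hellinger distance. It therefore moves the $n$-fold product by $o(1)$ in total variation. Write $\bar E$ for expectation under $\bar P_0$, and set
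$$\gamma:=\varepsilon(k-2\dot q_n/q_n),\qquad\Gamma:=|\gamma|+\delta|\dot\gamma|.$$
The preceding bounds yield
$$\sup\Gamma\le C/M,\qquad n\bar E\Gamma^2\le C.\tag{14}$$

*Step 2: the parametric envelope.* The $L^2$-valued map $b\mapsto e^{-kb/2}q_n(\cdot+b)$ has derivative $-\gamma q_n/(2\varepsilon)$ at zero. For $|b|\le1$, its second derivative has norm at most $C/(\sqrt n\,\varepsilon\delta)$. Also $b_{H_n}(u)=\varepsilon u'B_nu+O(\varepsilon^2)$, uniformly in $u$. Put
$$\ell:=-\gamma(y)\,u'B_nu,\qquad r:=\sqrt{d\bar P_1/d\bar P_0}-1.$$
Taylor's formula gives $n\bar E(r-\ell/2)^2\to0$. Hence $n\bar E\ell^2\to v^2$, while $\bar E\ell=0$ and $\sup|\ell|\to0$.

We now use Le Cam's argument for local asymptotic normality (see van der Vaart (1998), Chapters 6 and 7). Since $2\bar Er=-\bar Er^2$, we have under $\bar P_0^n$
$$2\sum_ir(X_i)=\sum_i\ell(X_i)-\frac{v^2}4+o_P(1),\qquad\sum_ir^2(X_i)=\frac{v^2}4+o_P(1),$$
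and $\max_i|r(X_i)|=o_P(1)$. Expanding $2\log(1+r)$ and applying Lindeberg's theorem,
$$\log\frac{d\bar P_1^n}{d\bar P_0^n}=\sum_i\ell(X_i)-\frac{v^2}2+o_P(1),\qquad\sum_i\ell(X_i)\Rightarrow\mathcal N(0,v^2).\tag{15}$$
Thus $\bar P_1^n$ is contiguous to $\bar P_0^n$. By Le Cam's third lemma, $\sum_i\ell(X_i)\Rightarrow\mathcal N(v^2,v^2)$ under $\bar P_1^n$. The Neyman–Pearson lemma now proves the theorem for $j=0$. As the hypotheses are nested, it remains to construct a test of $\mathcal H_3$ with the same limiting power.

*Step 3: the bias caused by the center.* Let $\kappa:=M^{1/4}$ and $\zeta(y):=e^y/(\rho+e^y)$. Since $n\bar E\gamma^2\ge n\bar E\ell^2\to v^2$, continuity in $\rho$ allows us to choose $\rho=\rho_n>0$ such that
$$n\bar E[(1-\zeta)\gamma^2]=1/\kappa.$$
Define $\psi:=\zeta\gamma$, $\tau:=\zeta\ell=-\psi\,u'B_nu$ and $F_1:=\psi u$. Then $\bar E\tau=0$ and $n\bar E(\tau-\ell)^2\le1/\kappa$.

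Let $Q\in\mathcal H_3$ have center $\vartheta$, and put $\eta:=\vartheta/(\rho\delta)$. Apply Lemma 4.3 to $Y=-u'B_nu$ and to the coordinates of $u$. This gives
$$E_Q\tau=\eta'E_QF_2,\qquad E_QF_1=(E_QF_3)\,\eta,\tag{16}$$
where
$$F_2:=\delta\rho e^{-y}\Big\{\psi Yu+\frac{\dot\psi+(k-2)\psi}{2k}\nabla_{\!\circ}Y\Big\},$$
$$F_3:=\delta\rho e^{-y}\Big\{\psi uu'+\frac{\dot\psi+(k-2)\psi}{k-1}(I-uu')\Big\}.$$
Because $\rho e^{-y}\zeta=1-\zeta$ and $\dot\zeta=\zeta(1-\zeta)$, every entry of $F_1$, $F_2$ and $F_3$ is bounded by $C\Gamma$ in absolute value.

The functions $F_1$ and $F_2$ are odd in $u$. With $g:=\rho e^{-y}\psi=(1-\zeta)\gamma$, averaging over $u$ and integrating by parts in $y$ gives
$$\bar EF_3=\frac\delta k\,\bar E[\dot g+kg]\,I=\frac{\delta}{k\varepsilon}\,\bar E[g\gamma]\,I.$$
The boundary terms vanish, since $g$ is bounded and $q_n,\dot q_n\in L^2$. Consequently,
$$\bar EF_1=\bar EF_2=0,\qquad n\bar EF_3=(\kappa^3/k)\,I.\tag{17}$$

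*Step 4: the test.* Let $\mathcal G$ consist of $M\tau^2$ and the entries of $F_1,F_2,F_3$. By (14), $|F|\le C\Gamma$ for each $F\in\mathcal G$. Consider the event
$$\mathcal E:=\Big\{\sum_i\Gamma^2(X_i)\le\kappa,\quad\max_{F\in\mathcal G}\Big|\sum_i(F(X_i)-\bar EF)\Big|\le\kappa\Big\}.$$
The Markov and Chebyshev inequalities give $\bar P_0^n(\mathcal E)\to1$. Reject when $\mathcal E$ occurs and $\sum_i\tau(X_i)>vz_\alpha$. Under $\bar P_0^n$ we have $\sum_i(\tau-\ell)(X_i)=o_P(1)$. By Step 2 and contiguity, the power tends to $\Phi(v-z_\alpha)$.

To bound the size, call $Q\in\mathcal H_3$ *close* if $n|E_QF-\bar EF|\le2\kappa$ for all $F\in\mathcal G$. If $Q$ is not close, then $Q^n(\mathcal E)\le C/\kappa$, by Chebyshev's inequality in each of two cases:

- If $m:=nE_Q\Gamma^2>2\kappa$, then $\sum_i\Gamma^2(X_i)$ has variance at most $Cm$. On $\mathcal E$ it deviates from its mean by at least $m/2$.
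- If $m\le2\kappa$, each $\sum_iF(X_i)$ has variance at most $C\kappa$. On $\mathcal E$ one of these sums deviates from its mean by at least $\kappa$.

If $Q$ is close, (17) gives
$$nE_QF_1=O(\kappa),\qquad nE_QF_2=O(\kappa),\qquad nE_QF_3=(\kappa^3/k)I+O(\kappa).$$
The second identity in (16) forces $\eta=O(\kappa^{-2})$. The first then gives $nE_Q\tau=O(1/\kappa)$. Moreover,
$$nE_Q\tau^2=n\bar E\tau^2+O(\kappa/M)\to v^2,\qquad\sup|\tau|\to0.$$
Hence $\sum_i\tau(X_i)\Rightarrow\mathcal N(0,v^2)$ along every sequence of close distributions.

The size of the test over all of $\mathcal H_3$ is therefore at most $\alpha+o(1)$. Multiplying the test by a suitable constant tending to one makes its size at most $\alpha$, without changing its limiting power. $\square$

For necessity we pass from power envelopes to Hellinger distances. The argument is an asymptotic form of the classical comparison of binary experiments (Le Cam (1986)).

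**Lemma 4.4** *Assume that property (4) holds for $\mathcal H_j$. Let $P_i:=P_{H_i,c(H_i)}$ with $0\ne H_i\to0$, and let $Q_i\in\mathcal H_j$ satisfy $0<h(Q_i,P_i)\to0$. Then*
$$\limsup_i\ h(P_{0,0},P_i)/h(Q_i,P_i)\le1.$$

PROOF OF LEMMA 4.4. Suppose that the squared ratio exceeds $1+\delta$ along a subsequence, for some $\delta>0$. After further extraction, $n_i:=\lceil h^{-2}(Q_i,P_i)\rceil$ is strictly increasing. By repeating terms, we can make $P_i$ the $n_i$th term of an $S$-perturbation. Then (4) gives, for each $\alpha\in(0,1]$,
$$\beta_{n_i}(\alpha;\{P_{0,0}\},P_i)\le\beta_{n_i}(\alpha;\{Q_i\},P_i)+o(1).$$
For $\lambda>0$, the Neyman–Pearson lemma gives
$$J_\lambda(Q^n,P^n):=\int\min(\lambda\,dQ^n,dP^n)=\inf_{0\le\alpha\le1}\{\lambda\alpha+1-\beta_n(\alpha;\{Q\},P)\}.$$
Restricting $\alpha$ to $\{1/m,2/m,\dots,1\}$ changes this infimum by at most $\lambda/m$. Therefore
$$J_\lambda(Q_i^{n_i},P_i^{n_i})\le J_\lambda(P_{0,0}^{n_i},P_i^{n_i})+o(1)$$
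for each $\lambda$. Now $J_\lambda\le\min(\lambda,1)$, and
$$\frac14\int_0^\infty\lambda^{-3/2}J_\lambda(Q^n,P^n)\,d\lambda=\int\sqrt{dQ^n\,dP^n}=\big(1-\tfrac12h^2(Q,P)\big)^n.$$
Dominated convergence yields $e^{-1/2}\le e^{-(1+\delta)/2}$, a contradiction. $\square$

PROOF OF THEOREM 3.1. Write $c=c(H)$. We first show that (d) holds as soon as $f$ is almost regular and, at every $\Sigma$,
$$\omega(c)=o(W(\|H\|))\qquad(H\to0).\tag{18}$$
The function $\omega$ is continuous, is positive off zero, and tends to $2$ at infinity. So (18) forces $c\to0$. By Lemma 4.1(i) and (10), for small $H$,
$$\omega(c)\ge\tfrac13W(|c|)\ge\tfrac13\min(1,c^2/\|H\|^2)\,W(\|H\|).$$
Thus $c=o(\|H\|)$, and (7) applies.

Fix also $B\in\mathcal T$ with $\|B\|=1$. By Lemma 4.2(i), there is $c_0>0$ such that, for small $\varepsilon$,
$$1-|\phi_{\varepsilon B}(\xi)|\ge c_0\qquad\text{whenever }|\xi|>1/\varepsilon.\tag{19}$$

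(d)$\Rightarrow$(c). It suffices to prove (4) along subsequences on which $2\sqrt n\,D(H_n,0)\to v\in[0,\infty]$. For $0<v<\infty$, use Theorem 2.1. For $v=0$, both envelopes tend to $\alpha$.

For $v=\infty$, fix $v_0>0$ and use only the first $\lfloor v_0^2/(4D^2(H_n,0))\rfloor$ observations. This number is eventually at most $n$, and it tends to infinity. Apply Theorem 2.1 along subsequences on which it increases strictly. The lower limit of the envelope for $\mathcal H_3$ is then at least $\Phi(v_0-z_\alpha)$. As $v_0$ is arbitrary, both envelopes tend to one.

(c)$\Rightarrow$(b). This follows from $\mathcal H_0\subset\mathcal H_2\subset\mathcal H_3$.

(b)$\Rightarrow$(d). Apply Lemma 4.4 to the minimizer in (12). We obtain $D(H,c)\le(1+o(1))R(H)$, and hence
$$N^2(H,c)=o(W(\|H\|)).\tag{20}$$
For $H=\varepsilon B$, (13) and (19) give $N^2(H,c)\ge c_0^2\,\mu(|\xi|>1/\varepsilon)$, whatever the value of $c$. By Lemma 4.1(i), $f$ is almost regular. Translation invariance gives $\|q_{0,c}-\Pi q_{H,c}\|=N(H,0)$, so
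$$\sqrt{\omega(c)}\le N(H,0)+N(H,c).$$
Now (20) and Lemma 4.2(iii) yield (18).

(d)$\Rightarrow$(a). Here $c=0$. Since $q_{0,t}-q$ depends only on $y$,
$$|\langle q_{0,t}-q,\,q_{H,0}-q\rangle|\le\sqrt{\omega(t)}\,N(H,0).$$
By Lemma 4.2(iii), $N(H,0)=o(D(H,0))$.

(a)$\Rightarrow$(d). By continuity, $c\to0$. Orthogonality states that
$$\langle q_{0,t}-q,\,q_{H,c}-q\rangle=o\big(\sqrt{\omega(t)}\,D(H,c)\big)\qquad\text{as }(t,H)\to0.\tag{21}$$
Taking $t=c$, we find
$$D^2(H,0)=\|q_{H,c}-q_{0,c}\|^2=(1+o(1))\{D^2(H,c)+\omega(c)\}.$$
Thus $D^2(H,c)=O(W(\|H\|))$.

Next take $H=\varepsilon B$, and add (21) for $t$ and $-t$. Uniformly in $0<t<2\varepsilon$,
$$2\int(1-\cos t\xi)\big(1-\operatorname{Re}[e^{ic\xi}\phi_H(\xi)]\big)\,\mu(d\xi)=o(W(\varepsilon)).$$
The integrand is nonnegative. For $|\xi|>1/\varepsilon$, the average of $1-\cos t\xi$ over $t\in(0,2\varepsilon)$ is at least $1/2$. So (19) gives $\mu(|\xi|>1/\varepsilon)=o(W(\varepsilon))$, and $f$ is almost regular.

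Finally, for general $H$,
$$\langle q_{0,c}-q,\,q_{H,c}-q\rangle=\omega(c)+\langle q_{0,c}-q,\,\Pi q_{H,c}-q_{0,c}\rangle\ge\omega(c)-\sqrt{\omega(c)}\,N(H,0).$$
With (21), this gives $\sqrt{\omega(c)}\le N(H,0)+o(D(H,c))$, which implies (18).

It remains to prove the last assertion. Clearly (b) implies scale-adaptivity. Conversely, let $f$ be almost regular and $S$ scale-adaptive. Apply Lemma 4.4 with the distributions $P_{0,c}\in\mathcal H_1$. Since $h(P_{0,c},P_{H,c})=D(H,0)\sim R(H)$, we again obtain (20), and (d) follows as before. $\square$

PROOF OF THEOREM 3.2. By differentiability, $c(H)=L(H)+o(\|H\|)$ for a linear form $L$ on $\mathcal T$. This form vanishes iff the gradient of $S/S_d$ vanishes at $\Sigma$. By (12) and rotation invariance,
$$e_{S,f}(\Sigma,H)=\frac{2-2\sqrt{1-R^2(H)}}{\sup_OD^2(H,c(OHO'))}.\tag{22}$$
For $S_d$, the denominator is $D^2(H,0)$. For any $B\in\mathcal T$, the continuous function $O\mapsto L(OBO')$ on the connected group $SO(k)$ has Haar mean zero. Its range is therefore an interval containing zero.

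(i) It suffices to consider $H_n=\varepsilon_nB_n$ as in Lemma 4.2. Choose $O$ with $L(OBO')=0$. Then $c(OH_nO')=o(\varepsilon_n)$, and Lemma 4.2 gives $D^2(H_n,c(OH_nO'))\sim D^2(H_n,0)$. The claim follows from (22).

(ii) Assume that $L\ne0$ and that the lower limit is nonnegative. We show that $f$ is totally rough.

Take $B:=\operatorname{diag}(1,-1,0,\dots,0)$. Its rotations span $\mathcal T$, by the spectral theorem. So $O\mapsto L(OBO')$ is not identically zero, and it takes some value $s\in(0,1)$, say at $O$. By Lemma 4.2(iii), $e_{S_d,f}(\Sigma,\varepsilon B)$ is bounded away from zero as $\varepsilon\downarrow0$. Our assumption and (22) therefore give
$$D^2\big(\varepsilon B,c(\varepsilon OBO')\big)\le(1+o(1))\,D^2(\varepsilon B,0).$$
By Lemma 4.2(ii), the function $V(\varepsilon):=E\,\omega(\varepsilon(T+s))-E\,\omega(\varepsilon T)$ satisfies
$$\limsup_{\varepsilon\downarrow0}V(\varepsilon)/W(\varepsilon)\le0.$$

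Let $Z$ be standard normal in $\mathbb R^k$. By (10), $|V(\varepsilon x)|\le C\max(1,x^2)W(\varepsilon)$ for all $x>0$. Fatou's lemma shows that the last display also holds with $E\,V(\varepsilon\|Z\|^2/2)$ in place of $V(\varepsilon)$. Since $\|Z\|$ and $Z/\|Z\|$ are independent, (9) turns this into
$$\limsup_{\varepsilon\downarrow0}\frac1{W(\varepsilon)}\int K(\varepsilon\xi)\,\mu(d\xi)\le0,\tag{23}$$
where $K:=\varphi_0-\operatorname{Re}\varphi_s$ and
$$\varphi_s(z):=Ee^{izZ'(B+sI)Z/2}=\prod_{j=1}^k\{1-iz(B_{jj}+s)\}^{-1/2}.$$
In particular $\varphi_0(z)=(1+z^2)^{-1/2}$. Comparing second moments gives $K(z)\sim k(k+2)s^2z^2/8$ at zero.

Suppose first that $k\ge3$. For $z\ne0$,
$$\begin{aligned}|\varphi_s(z)|^{-4}&\ge\{1+(1+s)^2z^2\}\{1+(1-s)^2z^2\}(1+s^2z^2)\\&=1+(2+3s^2)z^2+(1+3s^4)z^4+s^2(1-s^2)^2z^6\\&>\varphi_0(z)^{-4}.\end{aligned}$$
Thus $K/w$ is positive, and bounded away from zero on bounded sets. By (11) and (23), $m_\varepsilon(|z|\le A)\to0$ for every $A$. So $f$ is totally rough.

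For $k=2$, we integrate once more. Let $G$ be the even function defined for $z>0$, with the principal branch, by
$$G(z):=\operatorname{Re}\operatorname{arsinh}(z^{-1}-is)-\operatorname{arsinh}(z^{-1}).$$
It has three properties.

- Since $\varphi_s(z)=\{(1-isz)^2+z^2\}^{-1/2}$, we have $z\dot G(z)=K(z)$. As $G(0+)=0$, it follows that $G(z)\sim s^2z^2/2$ at zero.
- Since $0<s<1$, the function $\operatorname{arsinh}$ is analytic near $-is$ and takes a purely imaginary value there. Hence $G(z)=O(1/|z|)$ at infinity.
- $G$ is positive off zero. Indeed, write $\operatorname{arsinh}(z^{-1}-is)=x+iy$ with $|y|<\pi/2$. Then $\sinh x\cos y=z^{-1}$ and $y\ne0$, so $\sinh x>z^{-1}$.

Put $g(\varepsilon):=\int G(\varepsilon\xi)\,\mu(d\xi)$. For each fixed $j\ge1$, (23) gives
$$g(\varepsilon)-g(2^{-j}\varepsilon)=\int_{2^{-j}}^1\int K(x\varepsilon\xi)\,\mu(d\xi)\,\frac{dx}x\le o(W(\varepsilon)).$$
Also $\sum_{j\ge1}G(2^{-j}z)\le Cw(z)$, because $G(z)\le C\min(z^2,1/|z|)$. Summing over $j\le J$ yields
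$$Jg(\varepsilon)\le(C+o(1))W(\varepsilon),$$
with $C$ independent of $J$. Hence $g(\varepsilon)=o(W(\varepsilon))$. The positive function $G/w$ is bounded away from zero on bounded sets, so (11) again shows that $f$ is totally rough.

(iii) Let $H_n=\varepsilon_nB_n$ be as in Lemma 4.2, and let $O_n\in SO(k)$ be arbitrary. The ratios $c(O_nH_nO_n')/\varepsilon_n$ are bounded, so we may assume that they converge to some $s$. As $|z|\to\infty$,
$$\frac{2\{1-\operatorname{Re}[e^{isz}\chi(z)]\}}{w(z)}\to1,\qquad\frac{1-|\chi(z)|^2}{w(z)}\to\frac12,$$
and both functions are bounded. Lemma 4.1(ii), Lemma 4.2(ii) and (11) then give
$$D^2\big(H_n,c(O_nH_nO_n')\big)\sim W(\varepsilon_n),\qquad R^2(H_n)\sim W(\varepsilon_n)/2.$$
Since the $O_n$ are arbitrary, (22) tends to $1/2$. $\square$
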